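\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\thetatwo}{\ensuremath{\Theta_2^p}}
\newcommand{\prob}[3]{\par\smallskip\noindent{\bf Name:} #1\par
\noindent{\bf Given:} #2\par\noindent{\bf Question:} #3\par\smallskip}

\begin{document}
\sloppy

\title{When Is Election Score Harder Than Winner?\\
Dichotomies for Single-Peakedness on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dodgson, Young, and Kemeny scores are easy to compute when the votes are total orders that are single-peaked on a path. We determine how far this extends when the path is replaced by a given graph. For every minor-closed class of graphs, each of the three score problems is either NP-complete or solvable in randomized polynomial time, and at most four explicit families of graphs decide which. The Kemeny algorithm is deterministic, and the other two are deterministic with an oracle for Exact Matching. We also classify the Young and Kemeny winner problems for all minor-closed classes, and the Dodgson winner problem for those that are also closed under subdivision. In particular, Dodgson score and winner are NP-hard for preferences single-peaked on a circle. On trees, Dodgson winner is in P, yet Dodgson score is NP-complete already on a path with one extra leaf. Finally, we give a domain with Condorcet paradoxes on which Dodgson score is NP-complete while Dodgson winners can be found in randomized polynomial time.
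\end{abstract}

\section{Introduction}

The election systems of Dodgson, Young, and Kemeny give each candidate a score by solving an optimization problem, and then elect the candidates who score best. On unrestricted preferences, their score problems are NP-complete and their winner problems are \thetatwo-complete~\cite{btt,hhr,rsv,hsv,bbhh}.

Fitzsimmons and Hemaspaandra~\cite{fh} discovered that a domain restriction can separate the two problems: with dichotomous votes, Young winner is in P although Young score remains NP-complete. They also showed that nothing of this kind happens for Black's single-peaked preferences~\cite{black}. There the winner problems were known to be in P~\cite{bbhh}, and the score problems are in P too. For Dodgson this rests on their theorem that a candidate can always be made a Condorcet winner without wasting a swap. Their work raises two questions. Which features of the axis make scores easy? And what happens to the winner problem when those features are lost?

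There is a standard setting in which to ask this. A vote is single-peaked on a graph if each of its initial segments is connected~\cite{elp,est}. Paths give Black's domain and complete graphs give unrestricted preferences. In between, two cases have received most of the attention. On trees, a weak Condorcet winner always exists~\cite{demange}, although any election becomes single-peaked on a star once a common first choice is added (see~\cite{elp}). On cycles, Peters and Lackner~\cite{pl} showed that Young is tractable and Kemeny is not. We know of no earlier determination of the complexity of Dodgson score on trees or on cycles.

We classify all three score problems on every minor-closed class of graphs. For Dodgson, the boundary lies very close to the path. Attaching a single leaf to the third vertex of a path makes the score problem NP-complete, whereas attaching it to the second vertex leaves it solvable in randomized polynomial time. The problem is also NP-complete on cycles. Young tolerates much more, including all cacti, but becomes hard on a cycle with one chord. Kemeny score is easy unless the class contains all stars or all cycles.

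The three systems give three different answers to the question in our title. For Young, score and winner become NP-hard on the same minor-closed classes. For Kemeny, score is hard and winner is easy on the classes that contain all stars, but neither all cycles nor all stars with an added edge. For Dodgson, we classify the winner problem on the minor-closed classes that are also closed under subdivision. Among these, the gap appears on the classes of forests that contain a tree other than a path.

In these examples, as in dichotomous Young, the easy winner problem on the graphs with hard scores can be traced to a guaranteed weak Condorcet winner. We show that no such guarantee is needed. A four-cycle with a pendant path admits Condorcet paradoxes and has an NP-complete Dodgson score problem, yet its Dodgson winners can be found in randomized polynomial time.

Our algorithms use randomness only to solve Exact Matching~\cite{py,mvv}. That problem was previously applied to election control by Fitzsimmons and Hemaspaandra~\cite{fh22}.

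\section{Preliminaries}

An election has a set $C$ of $m$ candidates and $n\geq 1$ voters, each with a total order on $C$. A set written inside a vote stands for its members in some suitable order. Let $N(a,b)$ be the number of voters who rank $a$ above $b$, and let $M(a,b)=N(a,b)-N(b,a)$ be the margin. Candidate $p$ is a Condorcet winner if $M(p,c)>0$ for all $c\neq p$, and a weak Condorcet winner if $M(p,c)\geq0$ for all $c\neq p$.

The \emph{Dodgson score} of $p$ is the least number of swaps of adjacent candidates that makes $p$ a Condorcet winner. The \emph{Young score} of $p$ is the largest size of a possibly empty set of voters in which $p$ is a weak Condorcet winner. The Kemeny distance of a ranking is the sum of $N(b,a)$ over the pairs with $a$ ranked above $b$. The \emph{Kemeny score} of $p$ is the least Kemeny distance of a ranking that starts with $p$. Winners have maximum score for Young and minimum score for the other two systems.

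Let $G$ be a connected simple graph on $C$. A vote is \emph{single-peaked on $G$} if each of its nonempty prefixes induces a connected subgraph. Its first candidate is its \emph{peak}. For a class $\mathcal G$ of graphs we study the following problems, and their analogues for Young (with ``at least $k$'') and Kemeny.

\prob{DodgsonScore on $\mathcal G$}{A connected graph $G\in\mathcal G$, an election single-peaked on $G$, a candidate $p$, and an integer $k$.}{Is the Dodgson score of $p$ at most $k$?}

\prob{DodgsonWinner on $\mathcal G$}{A connected graph $G\in\mathcal G$, an election single-peaked on $G$, and a candidate $p$.}{Is $p$ a Dodgson winner?}

Once $p$ is fixed, the \emph{list} $A_v$ of voter $v$ is the sequence of candidates that $v$ ranks above $p$. A nonempty sequence of distinct members of $C-\{p\}$ is the list of some single-peaked vote if and only if its prefixes are connected and it contains a neighbor of $p$. A nonempty list lies in the component of $G-p$ that contains the voter's peak.

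A class is \emph{minor-closed} if it is closed under deleting vertices, deleting edges, and contracting edges. We need the following families, indexed by $t\geq3$.
\begin{itemize}
\item The \emph{stars} $K_{1,t}$, the \emph{cycles} $C_t$, and the graphs $K_{2,t}$.
\item $K_{1,t}^+$ is the star with an added edge between two leaves.
\item The \emph{fork} $F_t$ consists of three paths, with $1$, $2$, and $t$ edges, glued at a common end.
\item The \emph{dart} $D_t$ is a path with $t$ edges, with two new leaves attached to one end and two new adjacent vertices attached to the other end.
\item The \emph{chorded cycle} $H_t$ is $C_{2t}$ with an edge between two opposite vertices.
\item The \emph{ring} $R_t$ is $C_t$ with, for each edge, a new vertex adjacent to both ends of that edge.
\end{itemize}
In each family, every member is a minor of the next. So a minor-closed class that does not contain a whole family omits all its members from some $t$ on. Throughout, ``bounded'' means bounded in terms of this $t$.

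Exact Matching asks whether a graph with red and blue edges has a perfect matching with a given number of red edges~\cite{py}. It is in RP~\cite{mvv}. We call a problem \emph{matching-easy} if it can be solved in deterministic polynomial time with an oracle for Exact Matching. Matching-easy decision problems are in BPP, so they are not NP-hard unless $\mathrm{NP}=\mathrm{RP}$. We use the oracle in the following standard way.

\begin{lemma}\label{l:em}
Fix $d$. Given a multigraph with edge weights in $\mathbb N^d$, written in unary, listing the total weights of its perfect matchings is matching-easy.
\end{lemma}

\begin{proof}
Read each weight as a $d$-digit integer, in a base larger than every coordinate sum. Replace an edge of weight $w$ by a path with $2w+3$ edges, and color $w$ of its odd-numbered edges red and all its other edges blue. A perfect matching uses either all odd-numbered or all even-numbered edges of the path, and the first case corresponds to using the original edge. Query each of the polynomially many possible totals.
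\end{proof}

An \emph{$(a,b)$-pair} consists of two votes that both rank $a$ immediately above $b$ and disagree on every other pair of candidates. Adding it raises $M(a,b)$ by $2$ and leaves the margins of other pairs unchanged. The following construction is essentially that of Peters and Lackner~\cite{pl}.

\begin{lemma}\label{l:pair}
Let $G$ be a cycle and let $X\neq C$ be an arc of $G$. Let $\tau$ list the complementary arc from one end to the other. For all distinct $a,b\in X$ there is an $(a,b)$-pair, single-peaked on $G$, of the form $(X>\tau)$, $(\tau^{\rm rev}>X)$.
\end{lemma}

\begin{proof}
The first vote lists the vertices of $X$ strictly between $a$ and $b$ in path order, then $a$, then $b$, then the rest of $X$ moving outward, and then $\tau$. It is single-peaked and stays so if $a$ and $b$ are exchanged. The second vote is the reverse of the exchanged vote. It is single-peaked because the complement of an arc is an arc.
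\end{proof}

Several of our reductions start from Numerical Matching with Target Sums, which is strongly NP-complete~\cite[SP17]{gj}.

\prob{NMTS}{Positive integers $a_1,\dots,a_q$, $b_1,\dots,b_q$, $c_1,\dots,c_q$ in unary, with $\sum_i a_i+\sum_j b_j=\sum_k c_k$.}{Are there permutations $\pi,\rho$ with $a_{\pi(k)}+b_{\rho(k)}=c_k$ for all $k$?}

\noindent For such an instance we write $W=\sum_k c_k$.

\section{Single-Peaked Preferences on Minor-Closed Classes}

This section proves the following classification.

\begin{theorem}\label{t:main}
Let $\mathcal G$ be a minor-closed class, and consider a row of the table. If $\mathcal G$ contains all members of at least one family in that row, then the problem on $\mathcal G$ has the complexity in the third column. Otherwise it has the complexity in the fourth.
\begin{center}\upshape
\begin{tabular}{l|l|l|l}
Problem & Families & Hard case & Easy case\\ \hline
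DodgsonScore & $K_{1,t}$, $C_t$, $F_t$, $D_t$ & NP-complete & matching-easy\\
YoungScore & $K_{2,t}$, $H_t$, $R_t$ & NP-complete & matching-easy\\
YoungWinner & $K_{2,t}$, $H_t$, $R_t$ & NP-hard & matching-easy\\
KemenyScore & $K_{1,t}$, $C_t$ & NP-complete & in P\\
KemenyWinner & $K_{1,t}^+$, $C_t$ & \thetatwo-complete & in P
\end{tabular}
\end{center}
\end{theorem}

The NP and \thetatwo\ upper bounds are inherited from the unrestricted problems.\footnote{Membership in a fixed minor-closed class can be tested in polynomial time, by the graph minor theorems of Robertson and Seymour.} For each system we first prove hardness on the listed families, and then give an algorithm for the graphs that exclude one member of each family as a minor.

\subsection{Dodgson Elections}

To realize the Dodgson score of $p$, it suffices to move $p$ upward~\cite{btt}. So each voter $v$ keeps some prefix $S_v$ of $A_v$ above $p$. The \emph{load} of a candidate is the number of kept prefixes that contain it. A \emph{trimming} with capacity $h$ is a choice of prefixes with all loads at most $h$. Its \emph{size} is $\sum_v|S_v|$ and its \emph{cost} is $\sum_v(|A_v|-|S_v|)$. The Dodgson score of $p$ is the least cost of a trimming with $h=\lfloor(n-1)/2\rfloor$. Different components of $G-p$ can be trimmed independently.

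A trimming is \emph{perfect} if every candidate other than $p$ has load exactly $h$. Every trimming costs at least
\begin{equation}\label{e:T}
T=\sum_v|A_v|-h(m-1),
\end{equation}
with equality if and only if it is perfect.

\begin{theorem}\label{t:dhard}
DodgsonScore is NP-complete on stars, on cycles, on forks, and on darts.
\end{theorem}

\begin{proof}
In each case we construct lists and a capacity $h$ such that a perfect trimming exists if and only if the input is a yes-instance. If there are at most $2h+1$ lists, we add empty lists until $n=2h+1$, and ask whether the score of $p$ is at most $T$.

The number of lists can always be brought within this bound. Each construction has an \emph{anchor}: a candidate that occurs in exactly $h$ lists, and that is the last entry of some valid list containing all of $C-\{p\}$. Add that full list and increase $h$ by one. A perfect trimming must keep the new list whole, so the answer is unchanged, and the anchor is still an anchor. We repeat this as often as needed.

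\medskip\noindent\emph{Stars.}
Take an instance of Exact Cover by 3-Sets~\cite{gj} with ground set $U$, where $|U|=3q$ and $q\geq2$. The center is $z$, the leaves are $U\cup\{y,p\}$, and $h=q$. The lists are as follows.
\begin{itemize}
\item For each triple $Q$ of the instance, the list $(z,\,U-Q)$.
\item For each $e\in U$, the list $(e,z)$.
\item $q$ copies of $(y,z)$. The anchor is $y$.
\end{itemize}
Given an exact cover, keep the lists of its triples whole, empty those of the other triples, and keep the first entry of each remaining list. This trimming is perfect.

Conversely, in a perfect trimming exactly $q$ prefixes contain $z$. Each $e\in U$ lies in at most one other prefix, so it is missing from at most one of these $q$. The list of a triple misses three elements of $U$, and every other list misses more. Hence the $q$ prefixes belong to pairwise disjoint triples.

\medskip\noindent\emph{A path gadget.}
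For the other three families, take an instance of NMTS and put
\[
L=3W+1,\qquad e_j=b_j+2W,\qquad s_k=c_k+2W+1 .
\]
The graph contains a path $x_1,\dots,x_L$, with $p$ adjacent to $x_1$. Write $[l,r]$ for $\{x_l,\dots,x_r\}$. We use the following lists.
\begin{itemize}
\item For each $i$, the \emph{left list} $(x_1,\dots,x_{a_i})$.
\item For each $k$, a \emph{middle list}. It starts at $x_{\lceil s_k/2\rceil}$. When its current prefix is $[l,r]$, it continues to the right if $l+r=s_k$ and to the left if $l+r=s_k+1$. It stops at $x_1$.
\end{itemize}
Every nonempty prefix $[l,r]$ of the $k$th middle list has $l+r\geq s_k$ and $r<L$. Every $[l,r]$ with $1\leq l\leq r$ and $l+r=s_k$ is such a prefix.

We claim two things about prefixes of these lists, taken together with the $q$ fixed intervals $[e_j+1,L]$.
\begin{enumerate}
\item[(i)] For a yes-instance, they can cover every vertex of $[1,L]$ exactly $q$ times.
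\item[(ii)] If they can cover every vertex of $[2,L]$ exactly $q$ times, then the input is a yes-instance.
\end{enumerate}
For (i), if $a_i+b_j=c_k$, then $[1,a_i]$, $[a_i+1,e_j]$, and $[e_j+1,L]$ partition the path, and the second of these is a prefix of the $k$th middle list.

For (ii), only middle lists can cover $x_{W+1}$. So each keeps a prefix $[l_k,r_k]$ containing $x_{W+1}$. Counting at $x_\ell$ for $\ell>W+1$ gives $|\{k:r_k<\ell\}|=|\{j:e_j<\ell\}|$. Thus the $r_k$ are a permutation of the $e_j$. Counting at $x_\ell$ for $2\leq\ell\leq W$ gives
\[
|\{k:l_k-1\geq\ell\}|\leq|\{i:a_i\geq\ell\}|,
\]
and this also holds trivially for $\ell=1$ and for $\ell>W$. Summing over $\ell$ gives the first inequality in
\[
\sum_i a_i\ \geq\ \sum_k(l_k-1)\ \geq\ \sum_k(s_k-1-r_k)\ =\ \sum_k c_k-\sum_j b_j\ =\ \sum_i a_i .
\]
So all these inequalities are tight. The numbers $l_k-1$ are a permutation of the $a_i$, and $(l_k-1)+(r_k-2W)=c_k$ for every $k$. This proves (ii). It remains to force the fixed intervals in each family.

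\medskip\noindent\emph{Cycles.}
Join $x_L$ to $p$ and let $h=q$. For each $j$, add the list $(x_{e_j+1},\dots,x_L)$. The anchor is $x_L$, so a perfect trimming keeps these lists whole. Now apply (i) and (ii).

\medskip\noindent\emph{Forks.}
Add vertices $y,z,z'$ and edges $x_Ly$, $x_Lz$, $zz'$. Let $h=q$. For each $j$, add the \emph{right list}
\[
(x_{e_j+1},\dots,x_L,\ y,\ z,\ x_{e_j},\dots,x_1).
\]
Also add $q$ \emph{guards} $(z,z',x_L,\dots,x_1)$. The anchor is $y$. In a perfect trimming, all right lists keep $y$ and all guards keep $z'$. The guards then fill $z$ to capacity, so the right lists stop at $y$. The right lists fill $x_L$, so the guards stop at $z'$. These choices give $y,z,z'$ load $q$ and put exactly the fixed intervals on the path. Apply (i) and (ii).

\medskip\noindent\emph{Darts.}
Add a triangle $x_L,y,z$ and a second leaf $u$ at $x_1$. Let $h=2q$. Use the same right lists, and add $q$ copies of each of
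\[
(z,y,x_L,\dots,x_1),\qquad (z,x_L,\dots,x_1,u),\qquad (u,x_1),
\]
called guards, long lists, and short lists. The anchor is $y$. In a perfect trimming, every occurrence of $y$ and of $u$ is kept. So the long lists are kept whole. Together with the guards they fill $z$, and together with the right lists they fill $x_L$. Hence right lists and guards both stop at $y$. The long lists contribute $q$ to every path vertex and the short lists avoid $[2,L]$, so (ii) applies. Conversely, for a yes-instance, use these prefixes and (i), and stop the short lists at $u$.
\end{proof}

We now show that there are no other sources of hardness. A \emph{double broom} is a path with any number of leaves attached to its two ends. A \emph{lollipop} is a triangle with one pendant path.

\begin{lemma}\label{l:dstruct}
A connected graph with none of $K_{1,t}$, $C_t$, $F_t$, $D_t$ as a minor has bounded size, or is a double broom of bounded degree, or is a lollipop.
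\end{lemma}

\begin{proof}
All degrees are less than $t$. So unless the size is bounded, a longest path $x_0,\dots,x_\ell$ has $\ell\geq4t$. A vertex off the path cannot be adjacent to $x_0$ or $x_\ell$, by maximality. It cannot be adjacent to $x_i$ with $2\leq i\leq\ell-2$, as this gives $F_t$. If it is adjacent to $x_1$ or $x_{\ell-1}$, then it has no neighbor off the path, again by maximality. It is not adjacent to both, as this gives a long cycle. So every vertex off the path is a leaf at $x_1$ or at $x_{\ell-1}$.

Consider a chord $x_ix_j$ with $i<j$. Then $j-i<t$, and by symmetry we may assume $j\leq\ell-t$. We find a fork with center $x_j$, with $x_{j-1}$ as its shortest leg, and with middle leg $x_i,x_{i-1}$ if $i\geq1$, or $x_0,x_1$ if $i=0$ and $j\geq3$. So the only possible chords are $x_0x_2$ and $x_{\ell-2}x_\ell$.

With no chord, the graph is a double broom. Suppose that $x_0x_2$ is present. A leaf at $x_1$ would give a fork with center $x_2$. An additional leaf at $x_{\ell-1}$, or the other chord, would give a dart. So the graph is a lollipop.
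\end{proof}

Call a component $K$ of $G-p$ an \emph{arm} if it is the disjoint union of a bounded set $Z$, an induced path $x_1,\dots,x_L$ with $L\geq2$, and a bounded set $Y$, such that the following hold.
\begin{itemize}
\item Every edge from $Z\cup\{p\}$ to $K-Z$ ends at $x_1$.
\item Every vertex of $Y$ has $x_L$ as its only neighbor outside $Y$.
\item Either $Y$ is independent, or $Y$ consists of two adjacent vertices and $Z=\emptyset$.
\end{itemize}
For every vertex $p$ of a graph from Lemma~\ref{l:dstruct}, each component of $G-p$ is bounded or is an arm.

The \emph{trace} of a prefix is its intersection with the path. It is an interval, since the path edges are bridges. A \emph{track} is a family of pairwise disjoint nonempty traces. Recall that intervals covering each point at most $h$ times can be split into at most $h$ tracks, by assigning them greedily from left to right. Our path gadget forces three traces into each track. In an arm, two are enough.

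\begin{lemma}\label{l:two}
The lists in an arm have an optimal trimming whose nonempty traces can be split into at most $h$ tracks of at most two traces each.
\end{lemma}

\begin{proof}
Take an optimal trimming with as few nonempty prefixes as possible, and split its nonempty traces into at most $h$ tracks. Suppose that some track has at least three traces. Let voter $v$ own the rightmost and voter $u$ the second from the right. The trace of $u$ contains neither $x_1$ nor $x_L$, so it is all of $S_u$. The list $A_v$ contains $x_1$, because it is connected and contains a neighbor of $p$.

Empty $S_u$, and extend $S_v$ until it first contains the leftmost vertex of the old $S_u$. The track remains a track, no load decreases, and no load in $Z$ changes. Only vertices of $Y$ can now be overloaded, and only by one. The size has grown by at least the number of overloaded vertices. We will repair the overloads while losing one unit of size for each.

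For each overloaded $y$ such that some prefix equals $\{y\}$, empty one such prefix. Suppose that some $y$ is still overloaded. At most $h$ prefixes contain $x_L$, so some prefix $S_w$ contains $y$ but not $x_L$. It lies inside $Y$ and is not $\{y\}$. Hence $S_w=Y=\{y,y'\}$ is an edge, and $Z=\emptyset$.

If $y'$ is overloaded too, empty $S_w$. Otherwise $y$ has a larger load than $y'$, so some prefix $S$ contains $y$ but not $y'$. It is not $\{y\}$, and $Z=\emptyset$, so it consists of $y$ and a trace ending at $x_L$. The list $A_w$ necessarily continues $x_L,x_{L-1},\dots,x_1$. Empty $S$ and extend $S_w$ until it has the trace that $S$ had. This lowers the load of $y$ by one and changes no other load.

In every case we obtain a trimming that is at least as large as the original one and has fewer nonempty prefixes. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:arm}
If a component of $G-p$ is bounded or is an arm, then computing the least cost of trimming its lists is matching-easy.
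\end{lemma}

\begin{proof}
For a bounded component, let $Z$ be the whole component and let the path and $Y$ be empty. Build a multigraph with two vertices $v,v'$ for each voter whose peak is in the component. Its edges are the following.
\begin{itemize}
\item For each prefix of $A_v$, including the empty one, an edge $vv'$. It uses one track if the trace is nonempty, and none otherwise.
\item For $u\neq v$ and each pair of prefixes of $A_u$ and $A_v$ with disjoint nonempty traces, an edge $uv$. It uses one track.
\item For $u\neq v$, an edge $u'v'$ of weight zero.
\end{itemize}
The weight of an edge of the first two kinds records the number of tracks it uses, the total size of its prefixes, and their contribution to the load of each vertex of $Z\cup Y$. This is a vector of bounded dimension.

A perfect matching chooses one prefix for each voter. If it uses at most $h$ tracks and gives load at most $h$ to every vertex of $Z\cup Y$, then these prefixes form a trimming. By Lemma~\ref{l:two}, some optimal trimming arises this way. Lemma~\ref{l:em} finds its size.
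\end{proof}

Theorem~\ref{t:dhard} and Lemmas~\ref{l:dstruct} and~\ref{l:arm} prove the first row of Theorem~\ref{t:main}.

\subsection{Young Elections}

We use one template for both the score and the winner problem. Let $C$ be the disjoint union of $X$, $\{r,p\}$, and $Y$, with $|X|,|Y|\geq3$, and fix $y\in Y$. We use two kinds of votes.
\begin{itemize}
\item A \emph{left vote} with set $S\subseteq Y-\{y\}$ has the form $(X>r>S>p>\cdots)$.
\item A \emph{right vote} with set $S$, where $y\in S\subseteq Y$, has the form $(S>p>r>\cdots)$.
\end{itemize}
Suppose we have $h\geq1$ right votes and at least $h$ left votes, all single-peaked on $G$. A \emph{selection} is a choice of $h$ left votes such that each member of $Y$ lies in at most $h$ of the sets of the chosen votes and the right votes.

We say that $G$ \emph{has pairs} if, for all distinct $a,b$ that are both in $X$ or both in $Y$, we can construct a single-peaked $(a,b)$-pair of the form $(X>r>p>Y)$, $(Y>p>r>X)$. By Lemma~\ref{l:pair}, this holds if $G$ has a Hamiltonian cycle that visits $X$, $r$, $p$, $Y$ in that order.

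\begin{lemma}\label{l:template}
If $G$ has pairs, then in polynomial time we can add single-peaked votes and compute a number $\kappa$ such that the following are equivalent: the original votes have a selection; the Young score of $p$ is at least $\kappa$; $p$ is a Young winner.
\end{lemma}

\begin{proof}
Let $n_0$ be the number of original votes. Choose any cyclic ordering of $X$ and any cyclic ordering of $Y$. Whenever $b$ is the successor of $a$, add $n_0$ copies of an $(a,b)$-pair. Let $\mu$ be the total number of added pairs, and let $\kappa=2(h+\mu)$. Each pair consists of a left vote with set $\emptyset$ and a right vote with set $Y$.

Exactly the left votes rank $r$ above $p$, and exactly the right votes rank $y$ above $p$. So a set of voters in which $p$ is a weak Condorcet winner has equally many left and right votes. The score of $p$ is therefore at most $\kappa$. To reach $\kappa$ we must keep all right votes and $h+\mu$ left votes. By exchanging left votes, we may assume that all $\mu$ new ones are kept, since their sets are empty. So the score is $\kappa$ if and only if a selection exists.

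In left votes, only $X$ is above $r$. In right votes, $p$ is above $r$ and $X$ is below. So $r$ is a weak Condorcet winner exactly in the sets with equally many left and right votes, and its score is $\kappa$.

Every member of $X\cup Y$ loses to its predecessor by a margin of at least $2n_0-n_0=n_0$. At least $n_0$ voters must be deleted to remove this defeat, so its score is at most $2\mu<\kappa$.
\end{proof}

\begin{theorem}\label{t:yhard}
YoungScore and YoungWinner are NP-hard on the graphs $K_{2,t}$, on the minors of chorded cycles, and on the minors of rings.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l:template}. In each construction, $X\cup S$ is connected for every left set $S$ and every right set is connected, so the votes can be made single-peaked.

\medskip\noindent\emph{The graphs $K_{2,t}$.}
We adapt the reduction used for dichotomous Young in~\cite{fh}. Take an instance of Independent Set with edge set $E$, $|E|\geq2$, and target $k\geq1$ no larger than the number of vertices. Let the side of size two be $\{u,y\}$, and let $X=\{u,s,s'\}$ and $Y=\{y\}\cup E$. A vote that starts with $X$ or with $Y$ is single-peaked as soon as $u$, respectively $y$, is in one of its first two places. So the graph has pairs.

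Let $h=k$. There are $k-1$ right votes with set $Y$ and one with set $\{y\}$. For each vertex of the instance, there is a left vote whose set consists of the incident edges. Selections are exactly the independent sets of size $k$.

\medskip\noindent\emph{Chorded cycles.}
Take an instance of NMTS. The graph is the cycle
\[
p,\ r,\ s,\ s',\ u,\ x_{-W},\dots,x_W,\ w,\ z_1,\dots,z_W,\ y
\]
with the chord $uw$, and $X=\{s,s',u\}$. Let $h=2q$. The sets are as follows.
\begin{itemize}
\item Right, for each $i$: $\{x_{-a_i},\dots,x_W,w,z_1,\dots,z_W,y\}$.
\item Right, for each $k$: $\{z_\ell:\ell>c_k\}\cup\{y\}$.
\item Left, for each $j$, a \emph{filler}: $\{x_{-W},\dots,x_{b_j}\}$.
\item Left, for each $i,j$, a \emph{selector} of type $(a_i,b_j)$:
\[
\{x_\ell:\ell<-a_i\text{ or }\ell>b_j\}\cup\{w,z_1,\dots,z_{a_i+b_j}\}.
\]
\end{itemize}
Since $w$ is in $q$ right sets, a selection has at most $q$ selectors. So it consists of all $q$ fillers and exactly $q$ selectors, say of types $(\alpha_1,\beta_1),\dots,(\alpha_q,\beta_q)$. For such a choice, $w$, $x_0$, and $y$ each lie in $2q$ sets. For $1\leq\ell\leq W$, the conditions at $x_{-\ell}$, $x_\ell$, and $z_\ell$ are, respectively,
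\begin{align*}
|\{k:\alpha_k\geq\ell\}|&\geq|\{i:a_i\geq\ell\}|,\\
|\{k:\beta_k\geq\ell\}|&\geq|\{j:b_j\geq\ell\}|,\\
|\{k:\alpha_k+\beta_k\geq\ell\}|&\leq|\{k:c_k\geq\ell\}|.
\end{align*}
Summing over $\ell$ gives $\sum a_i+\sum b_j\leq\sum(\alpha_k+\beta_k)\leq\sum c_k$. The two ends are equal, so all the conditions must be tight. Thus they hold exactly when the $\alpha_k$, the $\beta_k$, and their sums are permutations of the $a_i$, the $b_j$, and the $c_k$, respectively. So a selection exists if and only if the input is a yes-instance.

\medskip\noindent\emph{Rings.}
Take an instance of Set Cover with ground set $\{1,\dots,g\}$ and budget $k\geq1$ no larger than the number of sets. The graph is the cycle $p,r,s,s',x_1,\dots,x_{g+1},y$, together with a vertex $e_i$ adjacent to $x_i$ and $x_{i+1}$ for each $i\leq g$. Let $X=\{s,s',x_1\}$. Inserting each $e_i$ into the cycle gives the required Hamiltonian cycle. Let $h=g+k$. The sets are as follows.
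\begin{itemize}
\item Right, for each $i\leq g$: $\{x_{i+1},\dots,x_{g+1},e_i,\dots,e_g,y\}$.
\item Right: $k$ copies of $\{y\}$.
\item Left, for each $i\leq g$, a filler: $\{x_2,\dots,x_i,e_1,\dots,e_i\}$.
\item Left, for each set $Q$, a selector: $\{x_2,\dots,x_{g+1}\}\cup\{e_j:j\notin Q\}$.
\end{itemize}
Since $x_{g+1}$ is in $g$ right sets, a selection consists of all fillers and exactly $k$ selectors. The right sets and the fillers together contain each $x_j\in Y$ exactly $g$ times, and each $e_j$ exactly $g+1$ times. So $k$ selectors complete a selection if and only if each $e_j$ is missing from one of them, that is, if and only if their sets form a cover.
\end{proof}

For the algorithm we need to understand the blocks of $G$, that is, its maximal 2-connected subgraphs and its bridges.

\begin{lemma}\label{l:ystruct}
Let $B$ be a block with none of $K_{2,t}$, $H_t$, $R_t$ as a minor. In polynomial time we can find a bounded set $Z$ of vertices and a cyclic ordering of the other vertices, such that every connected subset of $B$ meets $B-Z$ in a cyclic interval.
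\end{lemma}

\begin{proof}
For a bridge, take $Z=B$. Otherwise let $\Gamma$ be a longest cycle. Distances below are measured along $\Gamma$. An \emph{ear} is a path with two distinct ends on $\Gamma$ and with no inner vertex or edge in $\Gamma$. By 2-connectivity, every edge outside $\Gamma$ lies on an ear. The ends of an ear are at distance less than $t$, since otherwise we get $H_t$. Fix a shortest arc of $\Gamma$ between them, and call it the \emph{span} of the ear. An ear is no longer than its span, because $\Gamma$ is longest. As $B$ is simple, every span has at least two edges.

We show that the number of ears is bounded. Take a maximal family of ears in which ends of different ears are at distance at least $t$. Their spans are disjoint. The ears themselves are disjoint too, since otherwise some ear would join ends of two of them. If the family had $t$ members, we could contract each of these ears to an edge, each of their spans to a path of two edges, and the arcs between the spans to points. This gives $R_t$. So the family has fewer than $t$ members. By maximality, the ends of all ears lie in a bounded set.

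It remains to bound the number of paths of length at most $\ell$ between two given vertices. We obtain a bound $g(\ell)$ by induction, starting from $g(1)=1$. A maximal family of internally disjoint such paths of length at least two has fewer than $t$ members, since $K_{2,t}$ is excluded. Every such path of length at least two contains one of their inner vertices. So we can take $g(\ell)=1+t\ell\,g(\ell-1)^2$.

Thus there are boundedly many ears, each of bounded length. In particular, the cycle space of $B$ has bounded dimension, so $\Gamma$ can be found in polynomial time. Let $Z$ consist of the vertices of all ears and all spans, and order $B-Z$ along $\Gamma$.

Let $x,x'\in B-Z$. A path in $B-\{x,x'\}$ between the two arcs of $\Gamma-\{x,x'\}$ would contain an ear whose span contains $x$ or $x'$, which is impossible. So a connected set that avoids $x$ and $x'$ meets at most one of these arcs. This proves the interval property.
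\end{proof}

\begin{theorem}\label{t:yeasy}
For each fixed $t$, YoungScore and YoungWinner are matching-easy on graphs with none of $K_{2,t}$, $H_t$, $R_t$ as a minor.
\end{theorem}

\begin{proof}
It suffices to compute the score of an arbitrary candidate $p$. For $0\leq h\leq n$, let $f(h)$ be the largest number of voters whose lists contain each candidate at most $h$ times. The Young score of $p$ is $\max\{f(h):f(h)\geq2h\}$. To compute $f(h)$, we keep all empty lists and treat each component $K$ of $G-p$ separately.

Let $B$ be the block that contains the edges from $p$ to $K$. Each $c\in K-B$ is separated from $p$ by some $c'\in B-\{p\}$, and every list containing $c$ contains $c'$. So only the constraints inside $B$ matter. A list meets $B$ in a connected set, so it meets $B-Z$ in a cyclic interval, with $Z$ as in Lemma~\ref{l:ystruct}. If $B-Z$ is empty, give it one dummy vertex that is in no list. Fix $o\in B-Z$.

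For each vertex of $B-Z$, add $h$ \emph{slack} intervals consisting of that vertex alone. A set of lists respects the constraints on $B-Z$ if and only if it can be completed by slack intervals so that every vertex of $B-Z$ is covered exactly $h$ times.

Form a directed multigraph on the gaps between cyclically consecutive vertices of $B-Z$. Each list and each slack interval gives an edge from the gap where its interval starts to the gap where it ends. Empty and full intervals give loops. The change in coverage across a gap equals the outdegree of the gap minus its indegree. So a set of edges covers all of $B-Z$ equally often if and only if it is an edge-disjoint union of closed trails. Give each edge a weight that records whether it comes from a voter, whether it covers $o$, and which members of $Z$ it contains.

We now use the standard translation of cycle problems into matchings (compare~\cite{py}). Make vertices $e^-$ and $e^+$ for each directed edge $e$, and join them by an edge of weight zero. Whenever $e$ ends where $e'$ starts, also join $e^-$ to $(e')^+$ by an edge with the weight of $e$. The total weights of perfect matchings are exactly the total weights of edge-disjoint unions of closed trails. By Lemma~\ref{l:em} we can list them. Among those that cover $o$ exactly $h$ times and each member of $Z$ at most $h$ times, take one with the most voters.
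\end{proof}

Theorems~\ref{t:yhard} and~\ref{t:yeasy} prove the two Young rows of Theorem~\ref{t:main}.

\subsection{Kemeny Elections}

In the next theorem, the case of cycles is due to Peters and Lackner~\cite{pl} and the case of stars is folklore. We include their short proofs.

\begin{theorem}\label{t:khard}
KemenyScore is NP-complete on stars and on cycles. KemenyWinner is \thetatwo-complete on cycles and on the graphs $K_{1,t}^+$.
\end{theorem}

\begin{proof}
We reduce from the unrestricted problems~\cite{btt,hsv}. Up to an easily computed additive constant, the Kemeny distance of a ranking is its \emph{penalty}: the sum of the positive margins $M(b,a)$ over the pairs with $a$ ranked above $b$.

For stars, add a center that every voter ranks first. Its score is the least Kemeny distance in the original election. For cycles, use Lemma~\ref{l:pair} to build an election whose margins are twice the original ones.

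For $K_{1,t}^+$, suppose we are asked whether $p$ wins an election on $C$ with $n$ voters. Add a center $z$, and a vertex $u$ adjacent to $z$ and $p$. Replace each vote $\sigma$ by $(u>z>\sigma)$. Fix an ordering $\lambda$ of $C-\{p\}$, and add $n$ copies of each of
\[
(p>u>z>\lambda)\qquad\text{and}\qquad(z>\lambda^{\rm rev}>p>u).
\]
All votes are single-peaked. Margins within $C$ are unchanged, both $u$ and $z$ beat every member of $C-\{p\}$, and $M(p,u)=M(u,z)=M(z,p)=n$. So every ranking has penalty at least $n$ on pairs not contained in $C$. The rankings $(u>z>C)$ and $(p>u>z>C-\{p\})$ have penalty exactly $n$ on those pairs, however the sets are ordered. Hence the least penalty and the least penalty with $p$ first both increase by exactly $n$. So $p$ wins the new election if and only if it won the old one.
\end{proof}

\begin{theorem}\label{t:keasy}
For each fixed $t$, KemenyScore is in P on graphs with neither $K_{1,t}$ nor $C_t$ as a minor.
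\end{theorem}

\begin{proof}
First, only boundedly many vertices lie on cycles. Indeed, degrees are less than $t$. If there were too many vertices of degree at least three, then $t$ of them would be at pairwise distance at least three. Their incident edges would form a forest, which extends to a spanning tree with more than $t$ leaves. This gives $K_{1,t}$. Finally, each cycle has fewer than $t$ vertices and, unless it is all of $G$, contains a vertex of degree at least three.

Consider the tree whose nodes are the 2-edge-connected components of $G$ and whose edges are the bridges. Root it at a node such that no branch contains more than $n/2$ peaks. Call the end of a bridge farther from the root a \emph{head}. For a head $b$, let $B_b$ be the side of its bridge that contains $b$. These sides are nested or disjoint. For $d\in B_b-\{b\}$ and $c\notin B_b$ we have
\begin{equation}\label{e:bridge}
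M(b,d)\geq0\qquad\text{and}\qquad M(b,c)\geq M(d,c).
\end{equation}
The first holds because every voter with peak outside $B_b$ ranks $b$ above $d$. The second holds because a connected prefix that ends at $c$ and contains $d$ also contains $b$.

We claim that, in some best ranking with $p$ first, each head $b\neq p$ precedes all of $B_b-\{b,p\}$. Given $b$, keep the set of positions occupied by $B_b-\{p\}$. Put $b$ in the first of them, and the other members in the remaining ones in their old order. By~\eqref{e:bridge}, the cost of pairs inside $B_b$ does not rise. For $c\notin B_b$, the set of members of $B_b$ above $c$ either stays the same or trades some $d$ for $b$. A trade changes the cost by $M(d,c)-M(b,c)\leq0$. This step also preserves the desired property at any other head that already has it. So we can treat the heads one at a time.

These precedence constraints form a partial order on $C-\{p\}$. An antichain contains fewer than $t$ heads, because their sides are disjoint and contracting the rest of $G$ gives a star. Every vertex that is not a head lies on a cycle or is the root. So the partial order has bounded width, and hence polynomially many initial sets. We run a dynamic program over these sets, in which placing $c$ directly after an initial set $S$ costs $\sum_{d\notin S\cup\{c,p\}}N(d,c)$. Adding $\sum_{d\neq p}N(d,p)$ gives the score.
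\end{proof}

Call a vertex $r$ \emph{central} if no component of $G-r$ contains the peaks of more than $n/2$ voters. A central vertex is a weak Condorcet winner.

\begin{theorem}\label{t:kwin}
For each fixed $t$, KemenyWinner is in P on graphs with neither $K_{1,t}^+$ nor $C_t$ as a minor.
\end{theorem}

\begin{proof}
Suppose that $G$ is not a tree. If it had $K_{1,t^2+2}$ as a minor, it would have a spanning tree with at least $t^2+2$ leaves. Add one more edge of $G$. The resulting graph has at least $t^2$ leaves and a single cycle, which has fewer than $t$ vertices. At least $t$ of the leaves hang from the same cycle vertex, and this gives $K_{1,t}^+$. So $K_{1,t^2+2}$ is excluded, and Theorem~\ref{t:keasy} computes all scores.

If $G$ is a tree, the winners are exactly the central vertices. Moving a central vertex to the front of a ranking never increases the distance, so every central vertex wins. From a noncentral vertex $p$, repeatedly step into the component with more than $n/2$ peaks. The walk never turns back, so it ends at a central vertex $r$. The component of $G-r$ containing $p$ has fewer than $n/2$ peaks, so $M(r,p)>0$. Moving $r$ to the front therefore strictly improves every ranking that starts with $p$.
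\end{proof}

This completes the proof of Theorem~\ref{t:main}. Fitzsimmons and Hemaspaandra~\cite{fh} reduce KemenyScore to KemenyWinner on every domain closed under deleting candidates. The gap on stars is consistent with this, since deleting the center leaves the domain.

\section{Single-Peaked Preferences on Trees and Cycles}

It remains to study Dodgson winners. On a path, only weak Condorcet winners can win~\cite{bbhh}. The following lemma extends that idea to arbitrary graphs.

\begin{lemma}\label{l:dom}
If $p$ lies in a component $K$ of $G-r$ that contains the peaks of fewer than $n/2$ voters, then $r$ has a smaller Dodgson score than $p$.
\end{lemma}

\begin{proof}
Let $h=\lfloor(n-1)/2\rfloor$, and take an optimal trimming $(S_v)$ for $p$. We build a trimming for $r$. At most $h$ voters have their peak in $K$. Their lists for $r$ lie inside $K$, and we keep them whole.

Every other voter $v$ ranks $r$ above all of $K$. So its list for $r$ avoids $K$ and is a proper prefix of its list for $p$. Keep the shorter of $S_v$ and the list for $r$. All loads are now at most $h$. No voter pays more than it did for $p$, and a voter of the second kind pays less if $r\notin S_v$. There are more than $h$ voters of the second kind, so this happens at least once.
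\end{proof}

A \emph{pan} is a four-cycle with one pendant path, called its tail.

\begin{theorem}\label{t:trees}
On trees, DodgsonWinner is in P and DodgsonScore is NP-complete. On pans, DodgsonWinner is matching-easy and DodgsonScore is NP-complete.
\end{theorem}

\begin{proof}
A fork is a tree, and joining the ends of its two short legs makes it a pan. Adding edges preserves single-peakedness, so both hardness claims follow from Theorem~\ref{t:dhard}.

Let $G$ be a tree. If $p$ is not central, apply Lemma~\ref{l:dom} with $r$ the neighbor of $p$ in the component that has more than $n/2$ peaks. This shows that $p$ is not a winner. So it suffices to compute the score of each central vertex $p$.

Each component of $G-p$ contains at most $h+1$ nonempty lists. If it contains at most $h$, nothing needs to be trimmed. If it contains $h+1$, the requirement is that the kept prefixes have no common vertex. By the Helly property of subtrees, either one prefix is then empty or two are disjoint. All other lists can be kept whole. So we try all ways of trimming at most two lists in each component.

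Now let $G$ be a pan. If $p$ is on the four-cycle, every component of $G-p$ is bounded or is an arm with $Y=\emptyset$, and Lemma~\ref{l:arm} gives its score. If $p$ is not on the cycle, all its edges are bridges. As before, $p$ is then either central or not a winner. If it is central, at most five lists per component need trimming: two to leave no common vertex on the path formed by the tail and its point of attachment, and one for each of the other three cycle vertices. So we can compute the scores of a set of candidates that contains all winners.
\end{proof}

Pans do not guarantee a weak Condorcet winner. Take the four rotations of the cycle, each followed by the tail. Every cycle vertex loses to its predecessor by three votes to one, and every tail vertex loses to the cycle vertices. The winner problem is easy here because the candidates whose scores may be hard can be ruled out without computing those scores. On long cycles this is no longer possible.

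\begin{theorem}\label{t:circle}
DodgsonWinner is NP-hard on cycles.
\end{theorem}

\begin{proof}
Start with the election on the cycle $p,x_1,\dots,x_L$ from Theorem~\ref{t:dhard}. It has $2h+1$ voters, so all margins are odd. The value in~\eqref{e:T} is $T=2\sum_i a_i>0$. Candidate $x_1$ occurs in $h+q$ lists, so it beats $p$.

Consider an $(x_i,x_j)$-pair from Lemma~\ref{l:pair}, with $X=C-\{p\}$. Adding it adds one full list and one empty list, and increases $h$ by one. It changes neither $T$ nor the margins of $p$. It also does not change whether a perfect trimming exists. In one direction, keep the new list whole. In the other, split a perfect trimming into $h+1$ tracks. Each track must cover the whole path $x_1,\dots,x_L$. Empty all prefixes in the track of the new list, or in any one track if the new list keeps nothing. What remains is a perfect trimming of the old lists.

Add polynomially many such pairs so that
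\[
M(x_2,x_1)=2T-1,\quad M(x_3,x_2)=2T+1,\quad M(x_1,x_i)=2T+1\ \text{ for all } i\geq3 .
\]
Then add $T$ further $(x_2,x_1)$-pairs and $T$ further $(x_1,x_2)$-pairs. The margins stay the same, and at least $T$ votes now have $x_2$ immediately above $x_1$.

A swap changes the margin of one pair of candidates by two. So the score of $x_1$ is exactly $T$, and every other $x_i$ has score at least $T+1$. Hence $p$ wins if and only if its score is at most $T$, that is, if and only if the NMTS instance is a yes-instance.
\end{proof}

Closure under subdivision is natural when the candidates are points on a network, since a new point can be placed on any link. For such classes we obtain the full relationship between the two Dodgson problems.

\begin{corollary}
Let $\mathcal G$ be closed under minors and under subdividing edges.
\begin{enumerate}
\item If all connected members of $\mathcal G$ are paths, then DodgsonScore and DodgsonWinner are in P.
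\item If they are all trees but not all paths, then DodgsonScore is NP-complete and DodgsonWinner is in P.
\item Otherwise, both problems are NP-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
The first case is known~\cite{bbhh,fh}. In the second, $\mathcal G$ contains $K_{1,3}$ and hence all forks, so Theorems~\ref{t:dhard} and~\ref{t:trees} apply. In the third, it contains a triangle and hence all cycles, so Theorems~\ref{t:dhard} and~\ref{t:circle} apply.
\end{proof}

\section{Future Work}

We have not classified DodgsonWinner on all minor-closed classes. Pans show that the answer cannot simply be that forests are easy and all large graphs with a cycle are hard. We also leave open whether our NP-hard Dodgson and Young winner problems are \thetatwo-complete.

It would be good to remove the oracle from our algorithms. The matching instances in Theorem~\ref{t:yeasy} are bipartite, and Lemma~\ref{l:em} keeps them so. The deterministic algorithm for bipartite Exact Matching announced in a recent preprint of Du~\cite{du}, on which we have not relied, would therefore put all the easy Young cases in P. The instances in Lemma~\ref{l:arm} need not be bipartite. Is DodgsonScore in P on lollipops and on double brooms of bounded degree?

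\begin{thebibliography}{99}

\bibitem{btt} J.~Bartholdi, C.~Tovey, and M.~Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare}, 6, 1989.

\bibitem{black} D.~Black. On the rationale of group decision-making. \emph{Journal of Political Economy}, 56, 1948.

\bibitem{bbhh} F.~Brandt, M.~Brill, E.~Hemaspaandra, and L.~Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. \emph{Journal of Artificial Intelligence Research}, 53, 2015.

\bibitem{demange} G.~Demange. Single-peaked orders on a tree. \emph{Mathematical Social Sciences}, 3, 1982.

\bibitem{du} Y.~Du. Bipartite Exact Matching in P. arXiv:2604.01571, 2026.

\bibitem{elp} E.~Elkind, M.~Lackner, and D.~Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.

\bibitem{est} B.~Escoffier, O.~Spanjaard, and M.~Tydrichov\'a. Recognizing single-peaked preferences on an arbitrary graph: Complexity and algorithms. arXiv:2004.13602, 2020.

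\bibitem{fh} Z.~Fitzsimmons and E.~Hemaspaandra. Election score can be harder than winner. arXiv:1806.08763, 2018.

\bibitem{fh22} Z.~Fitzsimmons and E.~Hemaspaandra. Insight into voting problem complexity using randomized classes. In \emph{Proceedings of IJCAI}, 2022.

\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{hhr} E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. \emph{Journal of the ACM}, 44, 1997.

\bibitem{hsv} E.~Hemaspaandra, H.~Spakowski, and J.~Vogel. The complexity of Kemeny elections. \emph{Theoretical Computer Science}, 349, 2005.

\bibitem{mvv} K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.

\bibitem{py} C.~Papadimitriou and M.~Yannakakis. The complexity of restricted spanning tree problems. \emph{Journal of the ACM}, 29, 1982.

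\bibitem{pl} D.~Peters and M.~Lackner. Preferences single-peaked on a circle. \emph{Journal of Artificial Intelligence Research}, 68, 2020. Preliminary version in \emph{Proceedings of AAAI}, 2017.

\bibitem{rsv} J.~Rothe, H.~Spakowski, and J.~Vogel. Exact complexity of the winner problem for Young elections. \emph{Theory of Computing Systems}, 36, 2003.

\end{thebibliography}

\end{document}
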